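# Minimax Rates for $K$-Shapley Fairness in Budgeted Combinatorial Bandits with Full-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner queries at most $K$ of $M$ arms per step, sees one noisy reward for the whole set, and must select arms in proportion to their unknown $K$-Shapley values. When all these values are at least $\epsilon$, Sharma, Jain and Dhamal bound the fairness regret with a leading term of order at least $\epsilon^{-1}(KM)^{2/3}T^{2/3}$. We show that, for $2\le K\le M/2$ and $\epsilon\le\frac1{40}\min\{1/K,K/M\}$, the minimax regret at every horizon is

$$
\Theta\Big(\min\Big\{KT,\ K\sqrt{MT/\epsilon}+(KM/\epsilon)^{1/3}T^{2/3}\Big\}\Big),
$$

with absolute constants and no logarithms. The upper bound is attained by Split-KSVFair, an algorithm that knows only $M$ and $K$ and takes $O(M)$ time per query. The same algorithm has $O(\sqrt T)$ regret on every instance whose fair selection probabilities lie strictly between 0 and 1. Both statements follow from a single bound in terms of the minimum merit, the average merit and the largest fair probability. We match that bound with monotone submodular instances.

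## 1. Introduction

A platform that seeds a campaign with a few users learns how far the campaign spread, but not which user caused the spread. Repeated decisions of this kind form a budgeted combinatorial multi-armed bandit with full-bandit feedback (BCMAB-FBF). Meritocratic fairness [2] asks that each arm be exposed in proportion to its merit. Sharma, Jain and Dhamal [1] brought this requirement to BCMAB-FBF by measuring merit with the $K$-Shapley value, which averages marginal contributions over the coalitions that fit the budget.

Their main theorem assumes that every merit is at least $\epsilon$. It bounds the fairness regret of their algorithm IW-KSVFair by

$$
\tilde O\Big(\tfrac{C}{\epsilon}K^{2/3}M^{2/3}T^{2/3}+\tfrac C\epsilon M^{4/3}K^{1/3}T^{1/3}\Big),\qquad 1\le C\le K .
$$

They also prove an $\Omega(T^{2/3})$ lower bound for fixed $M$ and $K$. The constant given by that proof is at most $\binom{M-1}{K-1}^{-2/3}$, so the two bounds can be exponentially far apart. The hard instance is also special, because one arm must be selected with probability exactly one. This leaves open both the true dependence on $M$, $K$ and $\epsilon$, and whether $T^{2/3}$ is needed away from such instances.

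We answer both questions. Fairness constrains only the marginals of the queried set. A learner can therefore query a uniformly random set part of the time and restore the marginals with its remaining probability, so that exploration adds no regret. This becomes difficult only when some fair probability is near 0 or near 1, and a probability near 1 obstructs only the queries of size exactly $K$.

The contributions are as follows.

- We give an algorithm, Split-KSVFair, whose bound improves that of IW-KSVFair by a factor of order at least $(KM)^{1/3}$ at every horizon, and at least $KM^{1/3}$ at long horizons. It needs neither $T$ nor $\epsilon$, and it allows arms of zero merit.
- We show that its regret is $O(\sqrt T)$ on every instance covered by the main theorem of [1], unless some fair probability equals one.
- We prove lower bounds that match up to absolute constants at every horizon. They locate the transition from $\sqrt T$ to $T^{2/3}$ as fair probabilities approach either 0 or 1.

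## 2. Related Work

**CMAB-FBF.** For submodular reward maximization from aggregate feedback, Nie et al. [4] obtain $\tilde O(T^{2/3})$ approximation regret, and Tajdini, Jain and Jamieson [5] prove lower bounds against a greedy benchmark. Neither result concerns fairness. To our knowledge, [1] contains the only earlier bounds for the present problem. Our lower bounds build on an idea from [1], which is to hide information in coalitions that the fair policy rarely selects.

**Fairness in CMAB-SBF.** Wang et al. [2] introduced merit-proportional exposure for single pulls. Chen et al. [3] extended it to semi-bandit feedback (SBF) with delays. These works obtain $\tilde O(\sqrt T)$ fairness regret when the reward of each selected arm is observed. In our setting, the merit of an arm also depends on coalitions that do not contain it.

**Shapley Value Estimation.** Reusing each sampled coalition for all players is an established technique [6–9], and Lemma 1 is an identity of this known type. Our distribution over query sizes adapts the one of Li and Yu [8]. Those works may sample coalitions freely, whereas our sampling distribution is charged for its marginals.

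**Sampling and Exploration.** Splitting inclusion probabilities into a uniform design and a residual design is due to Deville and Tillé [10]. We draw the residual by Madow's systematic sampling [11]. Stopping after a fixed number of successes is Haldane's inverse sampling [12]. Choosing a distribution by trading immediate loss against estimator variance follows the principle of exploration by optimisation [13].

## 3. Preliminaries and Problem Statement

We use the model of [1], with $2\le K<M$. The valuation $V$ maps sets $S\subseteq[M]$ with $|S|\le K$ to $[0,1]$. It is monotone, and $V(\emptyset)=0$. At step $t$ the learner queries a set $S_t$ of size $r_t\in[K]$ and observes an independent reward in $[0,1]$ with mean $V(S_t)$. We call $V$ submodular if marginal gains are nonincreasing under inclusion wherever they are defined.

Write

$$
\ell=M-K,\qquad m=\min\{K,\ell\},\qquad u=\tfrac KM\mathbf 1,\qquad \mathcal S_{M,r}=\Big\{p\in[0,1]^M:\sum_ap(a)=r\Big\}.
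$$

We often use the elementary bounds

$$
m/2\le K\ell/M\le m,\qquad \|p-p'\|_1\le 2m\quad\text{for }p,p'\in\mathcal S_{M,K}. \tag{1}
$$

### 3.1 $K$-Shapley Value

For an arm $a$, draw a size uniformly from $\{0,\dots,K-1\}$, and then a uniform set $Q\subseteq[M]\setminus\{a\}$ of that size. The $K$-Shapley value [1], or merit, of $a$ is

$$
\phi_a=\mathbb E\,[V(Q\cup\{a\})-V(Q)]. \tag{2}
$$

Let $\phi_{\min}$ and $\bar\phi$ be the minimum and average merit, and assume $\bar\phi>0$. The fair policy is $\pi^*(a)=K\phi_a/(M\bar\phi)$.

Let $\mathbb E_r$ denote expectation over a uniform $r$-subset $S$ of $[M]$. Put

$$
v=\mathbb E_K V(S),\qquad \chi(S)=\mathbf 1_S-\tfrac{|S|}M\mathbf 1,\qquad w_r=\frac{KM}{r(M-r)}\ \ (r<K),\qquad w_K=1 .
$$

**Lemma 1.** We have $\bar\phi=v/K$ and

$$
\pi^*=u+\frac1v\sum_{r=1}^K w_r\,\mathbb E_r[V(S)\chi(S)]. \tag{3}
$$

The first identity is the $K$-efficiency property of [1]. Appendix A proves both.

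### 3.2 Meritocratic Fairness

As in [1], we assume $\pi^*\in\mathcal S_{M,K}$.

**Definition 1 (Query-Normalized Fairness Regret [1]).** Let $\mathcal H_t$ be the history from which the learner computed the policy that generates $S_t$. The normalized marginals of that policy are $p_t(a)=\frac K{r_t}\Pr(a\in S_t\mid\mathcal H_t,r_t)$, and

$$
\mathrm{FR}_T=\mathbb E\sum_{t=1}^T\|p_t-\pi^*\|_1 .
$$

Our lower bound allows one policy to generate several queries, as in [1]. Our upper bound holds even when $\mathcal H_t$ is the entire past.

**Definition 2 (Headroom and Instance Classes).** The headroom of $V$ is

$$
\kappa_V=\frac M\ell\Big(1-\max_a\pi^*(a)\Big)\in[0,1].
$$

For $\mu>0$, $0\le\epsilon\le\mu$ and $0\le\kappa\le1$, the class $\mathcal V(\epsilon,\mu,\kappa)$ consists of the instances with $\phi_{\min}\ge\epsilon$, $\bar\phi\ge\mu$ and $\kappa_V\ge\kappa$.

The main theorem of [1] concerns $\mathcal V(\epsilon,\epsilon,0)$. By Lemma 1, a class is empty unless $\mu\le1/K$.

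Our bounds involve two rates, in which $1/0=\infty$:

$$
R_1=\min\Big\{mT,\ \Big(\frac{mMK^2}{\mu}\Big)^{1/3}T^{2/3},\ K\sqrt{\frac{MT}{\epsilon}}\Big\},
$$

$$
R_2=\min\Big\{mT,\ \Big(\frac{m\ell}{\mu}\Big)^{1/3}T^{2/3},\ \sqrt{\frac{\ell T}{\mu\kappa}}\Big\}.
$$

The first accounts for estimation and for arms of low merit. The second accounts for arms with fair probability near one. The middle entry of $R_1$ equals $(mT)^{1/3}(K\sqrt{MT/\mu})^{2/3}$, so

$$
R_1\ge\min\{mT,\ K\sqrt{MT/\mu}\},\quad\text{with equality if }\epsilon=\mu. \tag{4}
$$

### 3.3 Lower Bound on Fairness Regret

**Theorem 1 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $2\le K\le M-2$, $\mu\le 1/(6K)$, $\kappa\le1/4$ and $T\ge1$. For every algorithm, even one that knows $\epsilon,\mu,\kappa$ and $T$:

(a) some instance in $\mathcal V(\epsilon,\mu,\kappa)$ has $\mathrm{FR}_T\ge cR_1$;

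(b) if $\mu(K+M/K)\le1/20$, some instance in $\mathcal V(\epsilon,\mu,\kappa)$ has $\mathrm{FR}_T\ge c(R_1+R_2)$.

These instances are monotone and submodular, with Bernoulli rewards.

*Proof sketch.* We form at least $M/4$ pairs of arms and hide one bit per pair, which decides the arm of larger merit. For (a), the bits are visible only through interactions with a group of low-merit arms. For (b), they are visible only on $K$-sets that omit arms of very high merit. In both cases, the information collected is bounded by the fair rate of such queries plus the regret. Assouad's method then shows that a learner with small regret misjudges a constant fraction of the pairs. Appendix B gives the full proof.

## 4. Proposed Approach

A *design* is a triple $(p,\alpha,\beta)$ with $p\in\mathcal S_{M,K}$, $0<\beta\le\alpha\le1$ and

$$
\alpha K/M\le p(a)\le1-\beta\ell/M\qquad\text{for all }a. \tag{5}
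$$

For each query size $r$, a design specifies an exploration probability $\lambda_r$ and a residual vector $z_r$:

$$
\lambda_r=\alpha\,\frac{1-r/K}{1-r/M}\ \ (r<K),\qquad \lambda_K=\beta,\qquad z_r=\frac rK\cdot\frac{p-\lambda_ru}{1-\lambda_r}. \tag{6}
$$

With probability $\lambda_r$ we query a uniform $r$-set. Otherwise we query an $r$-set with marginals $z_r$, which is not needed if $\lambda_r=1$. Lemma 3 in Appendix C shows that $z_r\in\mathcal S_{M,r}$ and that the mixture has marginals exactly $\frac rKp$.

To draw a set with marginals $z_r$, place half-open intervals of lengths $z_r(1),\dots,z_r(M)$ consecutively on $[0,r)$. Draw $s$ uniformly from $[0,1)$, and select the arms whose intervals contain one of $s,s+1,\dots,s+r-1$ [11].

### 4.1 Split-KSVFair: Split-Sampling $K$-Shapley Fair Algorithm

Query sizes are drawn from the distribution

$$
q_K=\frac12,\qquad q_r=\frac1{2Z\sqrt{r(K-r)}}\ \ (r<K),\qquad Z=\sum_{r=1}^{K-1}\frac1{\sqrt{r(K-r)}} .
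$$

For $k\ge0$, let $\mathcal D_k$ be the set of designs with $\alpha,\beta\in\{1,4^{-1},\dots,4^{-k}\}$. Put

$$
N_k=320\cdot4^k,\qquad \mathrm{pen}_k(\alpha,\beta)=2^{-k}\Big(\sqrt{MK^3/\alpha}+\sqrt{Mm/\beta}\Big).
$$

**Algorithm 1: Split-KSVFair**

*Input:* $M,K$. Set $\hat\pi_{-1}=u$. For epochs $k=0,1,2,\dots$:

1. Choose $(p^{(k)},\alpha_k,\beta_k)\in\mathcal D_k$ minimizing $\|p-\hat\pi_{k-1}\|_1+\mathrm{pen}_k(\alpha,\beta)$. Define $\lambda_r$ and $z_r$ by (6).
2. Repeat the following, with fresh randomness each time.
   - Draw $r\sim q$ and $I\sim\mathrm{Bernoulli}(\lambda_r)$.
   - If $I=1$, draw a uniform $r$-set $S$. Otherwise draw $S$ with marginals $z_r$.
   - Query $S$, observe the reward $\hat V$, and draw $B\sim\mathrm{Bernoulli}(\hat V)$.
   - Record $X=\dfrac{w_r}{q_r\lambda_r}\,IB\,\chi(S)$.
3. End the epoch once $N_k\beta_k/2$ of its queries have had $r=K$ and $I=B=1$. This threshold is an integer.
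4. Set $\hat\pi_k=u+N_k^{-1}\sum X$, summing over the epoch.

The stopping rule in Step 3 supplies the unknown factor $1/v$ in (3), so the algorithm never divides by an estimated merit.

For fixed $(\alpha,\beta)$, Step 1 is solved by clipping $\hat\pi_{k-1}$ to the box (5), and then moving coordinates within the box, all in one direction, until they sum to $K$. Step 1 therefore takes $O((k+1)^2M)$ operations per epoch, and each query takes $O(M)$. Unlike IW-KSVFair, the algorithm never computes the probability of a sampled set.

**Theorem 2 (Split-KSVFair Fairness Regret).** For all $2\le K<M$, all $T\ge1$ and every instance in $\mathcal V(\epsilon,\mu,\kappa)$, Algorithm 1 satisfies

$$
\mathrm{FR}_T\le 8000\,(R_1+R_2).
$$

In particular, if $0<\pi^*(a)<1$ for every arm, then

$$
\mathrm{FR}_T=O\Big(K\sqrt{MT/\phi_{\min}}+\sqrt{\ell T/(\bar\phi\,\kappa_V)}\Big).
$$

*Proof sketch.* Each query in epoch $k$ loses exactly $\|p^{(k)}-\pi^*\|_1$. Wald's identity shows that the expected error of $\hat\pi_k$ is at most a quarter of the chosen penalty. Comparing the chosen design with a shrunken copy of $\pi^*$ then gives a contracting recursion for the errors. The contributions of the epochs form two geometric series, so no logarithm appears. Appendix C gives the full proof.

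## 5. Comparative Analysis

**Corollary 1 (Minimax Regret).** Let $2\le K\le M-2$, $\kappa\le1/4$ and $\mu\le1/(40K)$. For every $T\ge1$, the minimax fairness regret over $\mathcal V(\epsilon,\mu,\kappa)$ is

$$
\Theta(R_1+R_2)\ \text{ if }\mu\le \frac{K}{40M},\qquad\qquad \Theta(R_1)\ \text{ if }\mu\ge\frac{2K}M .
$$

The constants are absolute, and the same rates hold for the submodular subclass.

*Proof.* The first case combines Theorems 1(b) and 2. In the second case, $\phi_a\le1$ gives $\pi^*(a)\le1/2$, so $\kappa_V\ge1/2$. Apply Theorem 2 with $\kappa=1/2$. Its second rate is at most $\min\{mT,\sqrt{2MT/\mu}\}$, which is at most $R_1$ by (4). Theorem 1(a) gives the matching lower bound. ∎

The table specializes the first case to $K\le M/2$. Each minimax rate is capped at $KT$.

| Assumption | Leading term proved in [1], without logarithms | Minimax rate |
|---|---|---|
| $\phi_{\min}\ge\epsilon$ | $C\epsilon^{-1}(KM)^{2/3}T^{2/3}$ | $K\sqrt{MT/\epsilon}+(KM/\epsilon)^{1/3}T^{2/3}$ |
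| $\phi_{\min}\ge\epsilon$ and $\kappa_V\ge K^{-2}$ | $C\epsilon^{-1}(KM)^{2/3}T^{2/3}$ | $K\sqrt{MT/\epsilon}$ |
| $\sum_a\phi_a\ge\gamma$ | $KM(1+1/\gamma)T^{2/3}$ | $K(M^2/\gamma)^{1/3}T^{2/3}$ |

The last row refers to MURaS, the explore-then-commit algorithm of [1], and includes its exploration cost.

The improvement over IW-KSVFair needs none of the restrictions of Corollary 1. With $\mu=\epsilon$, Theorem 2 always gives $O(K(M/\epsilon)^{1/3}T^{2/3})$. Since $\epsilon\le1/K$, this saves a factor of order at least

$$
\big(M/(K\epsilon^2)\big)^{1/3}\ge(KM)^{1/3}.
$$

For $T\ge K^4M/\epsilon$, Theorem 2 gives $O((KM/\epsilon)^{1/3}T^{2/3})$, which saves a factor of order at least $(KM/\epsilon^2)^{1/3}\ge KM^{1/3}$. For shorter horizons the regret is $O(K\sqrt{MT/\epsilon})$, even when the headroom is zero.

## 6. Conclusion

Full-bandit feedback permits $\sqrt T$ fairness regret for $K$-Shapley merits. The exponent $2/3$ arises only near the boundary of the set of feasible marginals, and one algorithm adapts to both regimes without tuning.

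The upper bound holds for all $2\le K<M$ and all class parameters. Corollary 1 does not cover $K=M-1$, $\kappa>1/4$, or values of $\mu$ within a constant factor of $1/K$ or $K/M$. The numerical constants have not been optimized, and we have not evaluated the algorithm experimentally.

## Appendix A. Proof of Lemma 1

Grouping the terms of (2) by coalition size and using $V(\emptyset)=0$ gives

$$
K\phi_a=\mathbb E_K[V\mid a\in S]+\sum_{r=1}^{K-1}\big(\mathbb E_r[V\mid a\in S]-\mathbb E_r[V\mid a\notin S]\big).
$$

A uniform $r$-set contains $a$ with probability $r/M$. Hence

$$
\mathbb E_r[V\chi_a]=\frac{r(M-r)}{M^2}\big(\mathbb E_r[V\mid a\in S]-\mathbb E_r[V\mid a\notin S]\big),
$$

$$
\mathbb E_K[V\mid a\in S]=v+\frac MK\,\mathbb E_K[V\chi_a].
$$

Substituting,

$$
K\phi_a=v+\frac MK\sum_{r=1}^Kw_r\,\mathbb E_r[V\chi_a].
$$

The coordinates of $\chi$ sum to zero, so averaging over $a$ gives $K\bar\phi=v$. Multiplying the last display by $K/(Mv)$ gives (3). ∎

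## Appendix B. Proof of the Lower Bound

### B.1 A Testing Lemma

Fix an algorithm. By Definition 1, $\Pr(a\in S_t\mid\mathcal H_t,r_t)\le p_t(a)$, with equality when $r_t=K$. Therefore every set $J$ of arms satisfies

$$
\mathbb E\sum_t|S_t\cap J|\le T\sum_{a\in J}\pi^*(a)+\mathrm{FR}_T, \tag{7}
$$

$$
\mathbb E\sum_t\mathbf 1\{r_t=K\}\,|J\setminus S_t|\le T\sum_{a\in J}(1-\pi^*(a))+\mathrm{FR}_T. \tag{8}
$$

We also use the Bernoulli divergence bound

$$
\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{2(x-y)^2}{y}\qquad(0<y\le1/2). \tag{9}
$$

Both constructions have $d\ge M/4$ disjoint pairs of arms $(a_j,b_j)$ and Bernoulli instances $V_\theta$ indexed by $\theta\in\{\pm1\}^d$. A set *splits* a pair if it contains exactly one of its two arms. Let $\theta^j$ be $\theta$ with coordinate $j$ negated, and put

$$
\iota_\theta(S)=\sum_{j=1}^d\mathrm{kl}\big(V_\theta(S),V_{\theta^j}(S)\big).
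$$

The next lemma is a form of Assouad's argument [14].

**Lemma 2.** Suppose that $\pi^*_\theta(a_j)-\pi^*_\theta(b_j)=\theta_j\Delta$ for all $\theta$ and $j$, and let $0<\rho\le M\Delta/16$. Suppose also that, for each $\theta$,

$$
\mathrm{FR}_T(V_\theta)\le\rho T\quad\Longrightarrow\quad\mathbb E_\theta\sum_t\iota_\theta(S_t)\le M/8 .
$$

Then $\max_\theta\mathrm{FR}_T(V_\theta)\ge\rho T$.

*Proof.* Assume that all these regrets are below $\rho T$. Let $P_\theta$ be the law of the interaction, including the learner's randomness. The chain rule for divergence gives

$$
\sum_j\mathrm{KL}(P_\theta,P_{\theta^j})=\mathbb E_\theta\sum_t\iota_\theta(S_t)\le d/2 .
$$

By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and concavity, the average of $\mathrm{TV}(P_\theta,P_{\theta^j})$ over $\theta$ and $j$ is at most $1/2$.

Fix $t$, and guess $\theta_j$ by the sign of $p_t(a_j)-p_t(b_j)$, taking $+1$ in a tie. This guess is a function of the interaction. Its error probabilities under $\theta$ and $\theta^j$ sum to at least $1-\mathrm{TV}(P_\theta,P_{\theta^j})$. So, averaged over $\theta$, the expected number of wrong guesses is at least $d/4$.

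For each wrong guess, the two arms of the pair contribute at least $\Delta$ to $\|p_t-\pi^*_\theta\|_1$. The average regret is therefore at least $Td\Delta/4\ge\rho T$, a contradiction. ∎

### B.2 Proof of Theorem 1(a)

**Construction.** Choose a set $L$ of $g=\lfloor\ell/2\rfloor\in[\ell/3,\ell/2]$ arms, and let $H=[M]\setminus L$. Since $|H|\ge M/2+1$, we can form $d=\lfloor|H|/2\rfloor\ge M/4$ pairs inside $H$. Put $c_{a_j}=1-\theta_j$ and $c_{b_j}=1+\theta_j$, and put $c_a=1$ for an unpaired arm of $H$.

For $0<\delta\le m/(2K)$, let $\epsilon'=\epsilon+2\mu\delta K/m\le2\mu$ and define

$$
V_\theta(S)=\epsilon'|S\cap L|+3\mu|S\cap H|-\frac{\mu\delta}m\,|S\cap L|\sum_{a\in S\cap H}c_a .
$$

**Membership in the class.** The function is quadratic with nonpositive interaction coefficients, so it is submodular. Every feasible set has $|S\cap L|\le m$. Hence the marginal gains of arms in $L$ lie in $[\epsilon,\epsilon']$, and those of arms in $H$ lie in $[2\mu,3\mu]$. It follows that $V_\theta$ is monotone and

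$$
2\mu|S\cap H|\le V_\theta(S)\le3\mu K\le\tfrac12,\qquad \phi_{\min}\ge\epsilon,\qquad \mu\le\bar\phi\le3\mu .
$$

Since $\sum_{a\in H}c_a=|H|$, the value $\bar\phi=\mathbb E_KV_\theta/K$ does not depend on $\theta$.

In (2), each other arm belongs to $Q$ with probability $\frac{K-1}{2(M-1)}\in[\frac K{4M},\frac K{2M}]$. For $a\in H$ this gives

$$
\phi_a=3\mu-\mu\delta\omega c_a,\qquad \omega=\frac{g(K-1)}{2m(M-1)}\in\Big[\frac1{24},\frac14\Big],
$$

where the range of $\omega$ follows from (1). Thus $\pi^*_\theta(a_j)-\pi^*_\theta(b_j)=\theta_j\Delta$, with

$$
\Delta=\frac{2K\mu\delta\omega}{M\bar\phi}\in\Big[\frac{K\delta}{36M},\frac{K\delta}{2M}\Big].
$$

The largest fair probability is attained in $H$, and it exceeds the average over $H$ by $\Delta/2$. Therefore

$$
1-\max_a\pi^*_\theta(a)\ge1-\frac K{M-g}-\frac\Delta2\ge\frac\ell{2M}-\frac{\ell}{8M}.
$$

So the headroom is at least $3/8$, and $V_\theta\in\mathcal V(\epsilon,\mu,\kappa)$.

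**Information.** Negating $\theta_j$ changes $V_\theta(S)$ only if $S$ splits pair $j$, and then by $2\mu\delta|S\cap L|/m$. At most $|S\cap H|$ pairs are split. By (9),

$$
\iota_\theta(S)\le4\mu\delta^2\,|S\cap L|^2/m^2\le4\mu\delta^2\,|S\cap L|/m .
$$

Moreover,

$$
\sum_{a\in L}\pi^*_\theta(a)\le\frac{gK\epsilon'}{M\mu}\le\frac{m\epsilon}{2\mu}+K\delta .
$$

Take $\rho=K\delta/576\le M\Delta/16$. If $\mathrm{FR}_T(V_\theta)\le\rho T$, then (7) gives

$$
\mathbb E_\theta\sum_t\iota_\theta(S_t)\le2\epsilon\delta^2T+8\mu K\delta^3T/m .
$$

This is at most $M/8$ for

$$
\delta=\min\Big\{\frac m{2K},\ \Big(\frac{mM}{128\mu KT}\Big)^{1/3},\ \sqrt{\frac M{32\epsilon T}}\Big\}.
$$

For this choice $K\delta T\ge R_1/6$, so Lemma 2 gives regret at least $R_1/3456$. ∎

### B.3 Proof of Theorem 1(b)

**Base instance.** Now let $H$ be a set of $h=\lfloor K/2\rfloor\in[K/3,K/2]$ arms. Since $M-h\ge M/2+1$, we can form $d\ge M/4$ pairs outside $H$. Put $\nu=Kh/M$ and

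$$
U(S)=\min\{|S\cap H|,\,1+\nu\},\qquad V_0(S)=2\mu|S|+xU(S)-\tfrac\mu2\mathbf 1\{|S|=K\},
$$

where $x\ge0$ is chosen below.

Arms outside $H$ have merit $\mu_0=2\mu-\mu/(2K)$. By symmetry and Lemma 1, arms in $H$ have merit $\mu_0+y$, where $hy=\frac MKx\,\mathbb E_KU$. Their fair probability is

$$
\frac{K(\mu_0+y)}{M\mu_0+hy}.
$$

This equals $1-\ell/M$ at $y=0$ and equals $1$ at $y=\ell\mu_0/(K-h)$. By continuity, we can choose $x$ so that $y$ lies between these two values and the probability equals $1-\kappa\ell/M$. Then $hy\le M\mu_0$, which gives

$$
\mu\le\bar\phi\le4\mu,\qquad x\,\mathbb E_KU\le2K\mu .
$$

For a uniform $K$-set, $n=|S\cap H|$ is hypergeometric, with mean $\nu$ and variance at most $\nu$. The pointwise bound $U\ge n-n^2/(4(1+\nu))$ therefore gives $\mathbb E_KU\ge3\nu/4$. Hence

$$
xU(S)\le\tfrac83K\mu(1+1/\nu)\le8\mu(K+M/K). \tag{10}
$$

**Perturbation.** Let $D_j(S)=\mathbf 1\{a_j\in S\}-\mathbf 1\{b_j\in S\}$. For $0<\delta\le1/(2m)$, define $V_\theta=V_0+W_\theta$, where

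$$
W_\theta(S)=\frac{\mu\delta}m\,\mathbf 1\{|S|=K\}\,|H\setminus S|\sum_j\theta_jD_j(S).
$$

A $K$-set has $|H\setminus S|\le m$ and splits at most $m$ pairs. So $|W_\theta|\le\mu/2$.

Thus $V_\theta$ is obtained from the submodular function $2\mu|S|+xU(S)$ by lowering the value of each $K$-set by an amount in $[0,\mu]$. This lowers only the marginal gains that complete a $K$-set, which preserves submodularity.

Every marginal gain remains at least $\mu$. Hence $V_\theta$ is monotone, all merits are at least $\mu\ge\epsilon$, and $V_\theta\ge K\mu$ on $K$-sets. By (10), $V_\theta\le10\mu(K+M/K)\le1/2$.

**Fair policies.** Exchanging $a_j$ and $b_j$ preserves the uniform law and $|H\setminus S|$. It negates $D_j$ and fixes every other $D_i$. Hence $\mathbb E_KW_\theta=0$, and $v$ is unchanged.

By (3), the fair policy therefore changes by $v^{-1}\mathbb E_K[W_\theta\mathbf 1_S]$. The same symmetry shows that this change is zero on unpaired arms, $\theta_j\Delta/2$ on $a_j$, and $-\theta_j\Delta/2$ on $b_j$. Here

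$$
\Delta=\frac{\mu\delta}{vm}\,\mathbb E_K\big[|H\setminus S|\,D_j^2\big]=\frac{\mu\delta}{vm}\cdot\frac{2K\ell}{M(M-1)}\cdot\frac{h(\ell-1)}{M-2}.
$$

The middle factor is the probability that pair $j$ is split. The last factor is the mean of $|H\setminus S|$ given a split, and it lies in $[m/12,m]$. Since $K\mu\le v\le4K\mu$,

$$
\frac{\delta\ell}{24M^2}\le\Delta\le\frac\ell M .
$$

An arm outside $H$ thus has fair probability at most $K/M+\Delta/2\le1-\ell/(2M)$. Arms in $H$ keep the probability $1-\kappa\ell/M$. So $V_\theta\in\mathcal V(\epsilon,\mu,\kappa)$.

**Information.** Negating $\theta_j$ changes only the values of $K$-sets that split pair $j$, and changes them by $2\mu\delta|H\setminus S|/m$. By (9),

$$
\iota_\theta(S)\le\frac{8\mu\delta^2}K\,\mathbf 1\{|S|=K\}\,|H\setminus S| .
$$

Take $\rho=\delta\ell/(384M)\le M\Delta/16$. If $\mathrm{FR}_T(V_\theta)\le\rho T$, then (8) gives

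$$
\mathbb E_\theta\sum_t\iota_\theta(S_t)\le\frac{8\mu\delta^2T}{K}\Big(\frac{h\kappa\ell}M+\rho\Big)\le\frac{8\mu\ell T}M\Big(\kappa\delta^2+\frac{\delta^3}K\Big).
$$

This is at most $M/8$ for

$$
\delta=\min\Big\{\frac1{2m},\ \Big(\frac{KM^2}{128\mu\ell T}\Big)^{1/3},\ \frac{M}{\sqrt{128\mu\ell\kappa T}}\Big\}.
$$

By (1), this choice has $\delta\ell T/M\ge\frac1{12}\min\{T/K,R_2\}$. Lemma 2 gives regret at least $\min\{T/K,R_2\}/4608$.

**Combining the bounds.** If $R_2\le T/K$, this bound and part (a) together prove the claim. Otherwise $(m\ell/\mu)^{1/3}T^{2/3}>T/K$, so $T<K^3m\ell/\mu\le K^4M/\mu$. For such $T$,

$$
(m\ell/\mu)^{1/3}T^{2/3}\le(KM/\mu)^{1/3}(K^4M/\mu)^{1/6}\sqrt T=K\sqrt{MT/\mu}.
$$

Then $R_2\le R_1$ by (4), and part (a) alone suffices. ∎

## Appendix C. Regret Proof of Split-KSVFair

Let the algorithm run indefinitely, and count only its first $T$ queries. Let $\mathcal F_k$ be the history at the end of epoch $k$, and put $e_k=\|\hat\pi_k-\pi^*\|_1$.

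**Lemma 3.** For every design and every $r$ with $\lambda_r<1$, we have $z_r\in\mathcal S_{M,r}$. Given the entire past and the size $r$, the query has marginals $\frac rKp$.

*Proof.* Since $\lambda_r\le\alpha$, condition (5) gives $z_r\ge0$. The coordinates of $z_r$ sum to $r$. The inequality $z_r(a)\le1$ is equivalent to

$$
\lambda_r(1-r/M)\le1-\tfrac rKp(a).
$$

For $r<K$, the left side is $\alpha(1-r/K)$, and the inequality follows from $p(a)\le1$. For $r=K$, it is the upper bound in (5).

The mixture has marginals $\lambda_r\frac rKu+(1-\lambda_r)z_r=\frac rKp$. If $\lambda_r=1$, then $\alpha=1$, so $p=u$ and the same conclusion holds. ∎

**Lemma 4.** The length $\tau_k$ of epoch $k$ and the error $e_k$ satisfy

$$
\mathbb E[\tau_k\mid\mathcal F_{k-1}]=N_k/v,\qquad \mathbb E[e_k\mid\mathcal F_{k-1}]\le\tfrac14\,\mathrm{pen}_k(\alpha_k,\beta_k).
$$

*Proof.* Condition on $\mathcal F_{k-1}$ and drop the subscript $k$. The rounds of the epoch are then i.i.d. Each counts toward the stopping rule with probability $\beta v/2$, so $\mathbb E\tau=N/v$.

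For one round, put

$$
Y=\tfrac2\beta\,IB\,\mathbf 1\{r=K\},\qquad \xi=X-Y(\pi^*-u).
$$

We have $\mathbb EY=v$, and Lemma 1 gives $\mathbb EX=v(\pi^*-u)$. Hence $\mathbb E\xi=0$. The stopping rule gives $\sum_{i\le\tau}Y_i=N$ exactly, so

$$
\hat\pi-\pi^*=\frac1N\sum_{i\le\tau}\xi_i .
$$

Wald's second identity [15] states that $\mathbb E(\sum_{i\le\tau}\zeta_i)^2=\mathbb E\tau\cdot\mathbb E\zeta_1^2$ for i.i.d. centered square-integrable variables $\zeta_i$ and an integrable stopping time $\tau$ of the rounds that generate them. Applied to each coordinate, it gives

$$
\mathbb E\|\hat\pi-\pi^*\|_2^2=\frac{\mathbb E\|\xi\|_2^2}{Nv}. \tag{11}
$$

When $r=K$, we have $\xi=Y(\mathbf 1_S-\pi^*)$. Also $\|\mathbf 1_S-\pi^*\|_2^2\le\|\mathbf 1_S-\pi^*\|_1\le2m$. These rounds contribute at most $2m\,\mathbb EY^2=4mv/\beta$ to $\mathbb E\|\xi\|_2^2$.

When $r<K$, we have $\xi=X$ and $\|\chi(S)\|_2^2=r(M-r)/M$. Monotonicity gives $\mathbb E_rV\le v$. These rounds contribute at most

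$$
v\sum_{r<K}\frac{w_r^2}{q_r\lambda_r}\cdot\frac{r(M-r)}M=\frac{vK^3}\alpha\sum_{r<K}\frac1{q_r\,r(K-r)}=\frac{2Z^2vK^3}\alpha .
$$

By convexity, $Z\le\int_0^K(s(K-s))^{-1/2}\,ds<\sqrt{10}$. So (11) is at most

$$
\frac{20}N\Big(\frac{K^3}\alpha+\frac m\beta\Big)=\frac{4^{-k}}{16}\Big(\frac{K^3}\alpha+\frac m\beta\Big).
$$

The claim follows from $\|\cdot\|_1\le\sqrt M\,\|\cdot\|_2$ and Jensen's inequality. ∎

For $x>0$ and $\lambda\in[0,1]$, define

$$
f(x,\lambda)=\min\big\{\sqrt{x/\lambda},\ (mx)^{1/3}+\sqrt x\big\}.
$$

**Lemma 5.** The function $f$ has the following properties.

(i) $f(x,\lambda)\ge\sqrt x$, and $s^{1/3}f(x,\lambda)\le f(sx,\lambda)\le s^{1/2}f(x,\lambda)$ for $s\ge1$.

(ii) Some $\eta\in[0,1]$ satisfies $m\eta+\sqrt{x/\max\{\lambda,\eta\}}\le2f(x,\lambda)$.

(iii) $\min\{m,f(x,\lambda)\}\le2\min\{m,(mx)^{1/3},\sqrt{x/\lambda}\}$.

*Proof.* Part (i) holds for each entry of the minimum.

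For (ii), take $\eta=0$ if the first entry attains the minimum. Otherwise take $\eta=\min\{1,(x/m^2)^{1/3}\}$. Then $m\eta\le(mx)^{1/3}$ and $\sqrt{x/\eta}=\max\{\sqrt x,(mx)^{1/3}\}$.

For (iii), if $x\le m^2$, use $\sqrt x\le(mx)^{1/3}$. If $x>m^2$, the right side equals $2m$. ∎

Put $\sigma=\phi_{\min}/\bar\phi$, and define

$$
F(y)=f(MK^3y,\sigma)+f(Mmy,\kappa_V),\qquad G_k=10F(4^{-k})\quad(k\ge-1).
$$

**Lemma 6.** For every $k\ge0$, some $(p,\alpha,\beta)\in\mathcal D_k$ satisfies

$$
\|p-\pi^*\|_1+\mathrm{pen}_k(\alpha,\beta)\le G_k .
$$

*Proof.* Let $x_1=MK^34^{-k}$ and $x_2=Mm4^{-k}\le x_1$. Let $\eta_1$ and $\eta_2$ be given by Lemma 5(ii) for $(x_1,\sigma)$ and $(x_2,\kappa_V)$. Set

$$
\eta=\max\{\eta_1,\eta_2,4^{-k}\},\qquad p=(1-\eta)\pi^*+\eta u .
$$

Since $\sigma K/M\le\pi^*(a)\le1-\kappa_V\ell/M$, we have

$$
\max\{\sigma,\eta\}\,K/M\le p(a)\le1-\max\{\kappa_V,\eta\}\,\ell/M .
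$$

Round the two maxima down to the grid $\{1,4^{-1},\dots,4^{-k}\}$, which loses a factor of at most 4 in each. Let $\alpha$ be the first rounded value, and let $\beta$ be the smaller of the two. Then $(p,\alpha,\beta)\in\mathcal D_k$ and

$$
\mathrm{pen}_k(\alpha,\beta)\le4\sqrt{x_1/\max\{\sigma,\eta_1\}}+2\sqrt{x_2/\max\{\kappa_V,\eta_2\}} .
$$

By (1) and $m4^{-k}\le\sqrt{x_1}$,

$$
\|p-\pi^*\|_1\le2m\eta\le2m\eta_1+2m\eta_2+2\sqrt{x_1}.
$$

By Lemma 5, the sum of these two bounds is at most $10f(x_1,\sigma)+4f(x_2,\kappa_V)\le G_k$. ∎

### C.1 Proof of Theorem 2

**Error recursion.** Step 1 of the algorithm, Lemma 6 and the triangle inequality give

$$
\|p^{(k)}-\hat\pi_{k-1}\|_1+\mathrm{pen}_k(\alpha_k,\beta_k)\le e_{k-1}+G_k. \tag{12}
$$

Lemma 4 then gives $\mathbb Ee_k\le\frac14(\mathbb Ee_{k-1}+G_k)$. By Lemma 5(i), $G_{k-1}\le2G_k$ and $e_{-1}\le2m\le G_{-1}/2$. Induction yields $\mathbb Ee_k\le G_k/2$ for all $k$. Using (12) again,

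$$
\mathbb E\|p^{(k)}-\pi^*\|_1\le2\,\mathbb Ee_{k-1}+G_k\le3G_k. \tag{13}
$$

**Summing over epochs.** Put $n_k=N_k/v$. By Lemma 3, each query in epoch $k$ loses $\|p^{(k)}-\pi^*\|_1$, and this quantity is $\mathcal F_{k-1}$-measurable. At most $\min\{\tau_k,T\}$ of the first $T$ queries belong to epoch $k$. By Lemma 4, the conditional mean of that number given $\mathcal F_{k-1}$ is at most $\min\{n_k,T\}$.

Now use (13), the identity $4^{-k}=320/(vn_k)$, Lemma 5(i) and $\sqrt{320}<18$:

$$
\mathrm{FR}_T\le3\sum_{k\ge0}\min\{n_k,T\}\,G_k\le540\sum_{k\ge0}\min\{n_k,T\}\,F\Big(\frac1{vn_k}\Big).
$$

By Lemma 5(i), the last sum is at most

$$
T\,F\Big(\frac1{vT}\Big)\Big[\sum_{k:\,n_k\le T}\Big(\frac{n_k}T\Big)^{1/2}+\sum_{k:\,n_k>T}\Big(\frac T{n_k}\Big)^{1/3}\Big].
$$

Since $n_{k+1}=4n_k$, the bracket is at most $2+(1-4^{-1/3})^{-1}<5$. Hence

$$
\mathrm{FR}_T\le2700\,T\,F\big(1/(vT)\big).
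$$

**Completing the bound.** Every $p^{(k)}$ lies in $\mathcal S_{M,K}$, so also $\mathrm{FR}_T\le2mT$. Combining the two bounds and using $v=K\bar\phi$,

$$
\mathrm{FR}_T\le2700\,T\Big[\min\Big\{m,f\Big(\frac{MK^2}{\bar\phi T},\sigma\Big)\Big\}+\min\Big\{m,f\Big(\frac{Mm}{K\bar\phi T},\kappa_V\Big)\Big\}\Big].
$$

Apply Lemma 5(iii), together with $\bar\phi\ge\mu$, $\sigma\bar\phi\ge\epsilon$, $\kappa_V\ge\kappa$ and $Mm/K\le2\ell$. This gives

$$
\mathrm{FR}_T\le5400\,(R_1+\sqrt2\,R_2)\le8000\,(R_1+R_2).
$$

The algorithm does not depend on the class parameters. Taking $(\epsilon,\mu,\kappa)=(\phi_{\min},\bar\phi,\kappa_V)$ therefore proves the second statement of the theorem. ∎
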